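\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\INR}{\mathsf{INR}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\OFB}{\mathcal{C}_{\mathrm{OFB}}}
\newcommand{\DFB}{\mathcal{C}_{\mathrm{DFB}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Overhearing in Place of Dedicated Feedback:\\ Two Classes of $K$-User Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether overhearing can replace dedicated feedback when many flows interfere. The network carries $K$ flows over two hops. The first hop is a real Gaussian interference channel, the second consists of non-interfering links, and the sources overhear the relays. The benchmark is dedicated feedback of every relay's observation to every source. We show that overhearing approaches this benchmark in two settings.

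In the first, the cross gains at each node, normalized by the direct gains, sum to at most $\epsilon\le1/2$. Each source overhears every other relay on a separate band, with a signal-to-noise ratio of at least $\INR$, the largest total interference-to-noise ratio (or $2$, if that is larger). For every $K$ and all such gains, we determine the capacity region with either kind of feedback to within $7+3\epsilon\log_2\INR$ bits per user. The relays transmit only their own decoded messages.

In the second, each source hears a single superposition of the relay signals over the reciprocal channel, and the direct, cross and second-hop links have strength exponents $n$, $m$ and $f$. For every $K\ge3$ and almost all gains, the sum generalized degrees of freedom are $K\min\{f,\max\{n-m/2,m/2\}\}$, the same as with dedicated feedback. This equality fails for two users.
\end{abstract}

\section{Introduction}

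Feedback leaves the capacity of a memoryless point-to-point channel unchanged \cite{Shannon}, but its gain in the two-user Gaussian interference channel is unbounded \cite{ST}. Subsequent work accounted for the resources that feedback consumes, by limiting its rate \cite{VSA} or by sending it over a backward interference channel \cite{SWT,SCT}.

Chen, \"Ozg\"ur and Diggavi \cite{COD} observed that a multi-hop network may need no such resources, since its sources hear the relays anyway. They studied two flows in a symmetric linear deterministic model \cite{ADT}. There the relay signal has two jobs, forwarding and feedback. Under weak interference and with a strong backward cross link, one signal does both jobs. Under strong interference the jobs compete, and overhearing is inferior to dedicated feedback.

We take up their question for Gaussian networks with any number of flows. The two-user scheme does not extend directly. It has a source repeat the interference that hit its relay, which is harmless because the other relay already knows that signal. With three users the repeated signal is a mixture of two messages, and it creates new interference.

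Even with dedicated feedback, the known results for $K>2$ are limited. Approximate capacities have been found for networks with equal gains \cite{MTP,TMP,AAW}. For generic gains, short interactive schemes attain $K/2$ degrees of freedom with three or four users \cite{PSD,NCNC,GKV}. Without feedback, the capacity region for unequal gains is known within a constant gap when interference can be treated as noise. This requires each direct exponent to be at least the \emph{sum} of the largest incoming and outgoing cross exponents \cite{GNAJ}.

Our first result covers arbitrary gains under weak interference, when the relays are overheard on separate bands at least as strongly as the interference. We determine the whole capacity region within a gap that does not depend on $K$. The gap is at most $10$ bits per user once the normalized cross gains at each node sum to at most $1/2$ and to at most $1/\log\INR$. At high power it is enough that each direct exponent exceed the adjacent cross exponents \emph{individually}. The relays forward only decoded data, so the result holds even when the second hop has no spare capacity. The scheme alternates decoding and overhearing. Each decoded layer is overheard, and this lets the sources jointly remove the interference that hides the next layer.

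Our second result keeps the single superposed overhearing signal of \cite{COD}, with reciprocal links and symmetric exponents. For $K\ge3$ and almost all gains, overhearing attains the sum generalized degrees of freedom (GDoF) of unlimited dedicated feedback in every interference regime. In this setting, the loss that \cite{COD} found under strong interference is therefore particular to two users.

Several ingredients are borrowed. The outer bound combines the entropy power inequality with noisy genie signals, as used in dependence-balance arguments \cite{HW,TU}. The first scheme builds on cooperative interference resolution \cite{ST}, on feedback of decoded symbols \cite{SWT,COD}, and on Wyner--Ziv coding \cite{WZ,SCP}. The second uses real interference alignment \cite{MGMK,NW} in layers \cite{Chen}, the reinterpretation of monomials in aligned network diagonalization \cite{SA}, pairing of channel states \cite{NGJV,JCJ}, and decomposition into chains of levels \cite{SGG,SCT}.

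Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:sketch} introduces the schemes on small examples, and Section~\ref{sec:outer} proves the outer bound. Section~\ref{sec:concl} concludes. The complete achievability proofs are in the appendix.

\section{System model}\label{sec:model}

Source S$i$ sends a uniform message $W_i$ of rate $R_i$ to destination D$i$ through relay R$i$, for $i=1,\dots,K$. The messages are independent. At time $t$, S$i$ transmits $X_i[t]$ and R$i$ transmits $U_i[t]$. The relays and destinations receive
\begin{equation}\label{eq:model}
Y_i[t]=\sum_{j=1}^K h_{ij}X_j[t]+Z_i[t],\qquad Y_{Di}[t]=g_iU_i[t]+Z_{Di}[t].
\end{equation}
We consider two forms of overhearing, which extend Figs.~2 and~1 of \cite{COD}, respectively. Source S$i$ receives
\begin{align}
\text{separate bands:}\quad&\bar Y_{ij}[t]=\bar h_{ij}U_j[t]+\bar Z_{ij}[t]\quad\text{for each }j\ne i,\label{eq:sep}\\
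\text{superposed:}\quad&\bar Y_i[t]=\sum_{j=1}^K\bar h_{ij}U_j[t]+\bar Z_i[t].\label{eq:sup}
\end{align}
All gains are real, fixed and known to all nodes, and $H=(h_{ij})$. The noises are independent $\mathcal N(0,1)$ variables. Nodes are full duplex, and every transmitter has expected average power at most $1$. The input $U_i[t]$ is a function of $Y_i^{t-1}$. The input $X_i[t]$ is a function of $W_i$ and of what S$i$ overheard before time $t$.

The capacity region $\OFB$ is the closure of the set of rate vectors attainable with vanishing error probability as the block length $N$ grows. The region $\DFB\supseteq\OFB$ is defined in the same way, except that every source is also given $(Y_1^{t-1},\dots,Y_K^{t-1})$ at no cost. This benchmark is stronger than the one in \cite{COD}, where the dedicated links have finite capacity.

Logarithms are to base $2$. We write $(x)^+=\max\{x,0\}$, $\Cg(x)=\frac12\log(1+x)$ and $F_i=\Cg(g_i^2)$.

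\section{Main results}\label{sec:results}

\begin{theorem}[Outer bound]\label{thm:outer}
Let the gains be arbitrary, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_K)\succ0$ satisfy $H\Lambda H^\T\preceq\Id$. Every rate vector in $\DFB$ satisfies, for all $i$,
\begin{equation}\label{eq:outer}
R_i\le F_i,\qquad
R_i+\Cg\Bigl(\sum_{j\ne i}\lambda_jh_{ij}^2\,(2^{2R_j}-1)\Bigr)\le\Cg\Bigl(\bigl(\textstyle\sum_j|h_{ij}|\bigr)^2\Bigr).
\end{equation}
\end{theorem}

Call $H$ \emph{$\epsilon$-weak} if its diagonal entries are nonzero and, for all $i$,
\begin{equation}\label{eq:weak}
\sum_{j\ne i}\frac{|h_{ij}|}{\min\{|h_{ii}|,|h_{jj}|\}}\le\epsilon,\qquad
\sum_{j\ne i}\frac{|h_{ji}|}{\min\{|h_{ii}|,|h_{jj}|\}}\le\epsilon.
\end{equation}
In this case $H\diag(h_{jj})^{-1}-\Id$ has absolute row and column sums at most $\epsilon$, and hence spectral norm at most $\epsilon$. So Theorem~\ref{thm:outer} applies with $\lambda_j=(1+\epsilon)^{-2}h_{jj}^{-2}$. Let $\mathcal O$ be the set of nonnegative vectors satisfying \eqref{eq:outer} for this choice, and put
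\[
\INR=\max\Bigl\{2,\ \max_i\sum_{j\ne i}h_{ij}^2\Bigr\}.
\]

\begin{theorem}[Inner bound]\label{thm:inner}
Consider separate-band overhearing with $K\ge2$. Suppose that $H$ is $\epsilon$-weak with $0<\epsilon\le1/2$, and that $\bar h_{ij}^2\ge\INR$ for all $i\ne j$. For every $(R_1,\dots,R_K)\in\mathcal O$, the rates
\[
\bigl(R_i-7-3\epsilon\log\INR\bigr)^+,\qquad i=1,\dots,K,
\]
belong to $\OFB$. In the scheme that attains them, the signal of R$i$ depends only on the parts of $W_i$ that it has decoded.
\end{theorem}

Since $\OFB\subseteq\DFB\subseteq\mathcal O$, the two theorems give the following.

\begin{corollary}[Capacity region]\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:inner}, both $\OFB$ and $\DFB$ are within $7+3\epsilon\log\INR$ bits per user of $\mathcal O$. If also $\epsilon\le1/\log\INR$, the gap is at most $10$ bits.
\end{corollary}

\begin{corollary}[GDoF region]\label{cor:gdof}
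Let $h_{ij}=a_{ij}P^{n_{ij}/2}$ and $g_i=b_iP^{f_i/2}$, with any fixed nonzero $a_{ij},b_i$ and nonnegative exponents. Suppose $n_{ij}<\min\{n_{ii},n_{jj}\}$ for all $i\ne j$, and consider separate-band overhearing with $\bar h_{ij}^2\ge\INR$. As $P\to\infty$, both $\OFB$ and $\DFB$, divided by $\frac12\log P$, converge to the region
\[
0\le d_i\le\min\{n_{ii},f_i\},\qquad d_i+d_j\le n_{ii}+n_{jj}-\max\{n_{ij},n_{ji}\}\quad(i\ne j).
\]
\end{corollary}
\begin{IEEEproof}
We can take $\epsilon$ to be a negative power of $P$ for large $P$, so the gap is bounded. Since $\lambda_jh_{ij}^2\le1$, the second term on the left of \eqref{eq:outer} is within $\frac12\log K$ of $\max_{j\ne i}(R_j+\frac12\log(\lambda_jh_{ij}^2))^+$. After normalization, the second inequality in \eqref{eq:outer} becomes $d_i+\max_{j\ne i}(d_j+n_{ij}-n_{jj})^+\le n_{ii}$.
\end{IEEEproof}

\begin{remark}
Corollary~\ref{cor:gdof} says that the first hop is limited only by the two-user feedback bounds of \cite{ST}. No constraint involves three or more users. Theorem~\ref{thm:inner} also has no exceptional set of gains, whereas without feedback the degrees of freedom are discontinuous at rational gains \cite{EO}.
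\end{remark}

For superposed overhearing we use the three strengths $n,m,f\ge0$ of \cite{COD}, and give the backward links the strengths dictated by reciprocity:
\begin{equation}\label{eq:sym}
h_{ii}=a_{ii}P^{n/2},\quad \bar h_{ii}=\bar a_{ii}P^{n/2},\quad
h_{ij}=a_{ij}P^{m/2},\quad \bar h_{ij}=\bar a_{ij}P^{m/2}\ \ (i\ne j),\quad g_i=b_iP^{f/2}.
\end{equation}
Here $A=(a_{ij})$, $\bar A=(\bar a_{ij})$ and $b_i\ne0$ are fixed, and $\max\{n,m\}>0$.

\begin{theorem}[Sum GDoF, reciprocal overhearing]\label{thm:recip}
For every $K\ge3$ there is a set $\mathcal G\subset\mathbb R^{K\times K}$ of full Lebesgue measure, closed under transposition, with the following property. For superposed overhearing with gains \eqref{eq:sym} and $A,\bar A\in\mathcal G$, the sum capacity satisfies
\begin{equation}\label{eq:sum}
\lim_{P\to\infty}\frac{C_{\mathrm{sum}}}{\frac12\log P}=K\min\Bigl\{f,\ \max\Bigl\{n-\frac m2,\ \frac m2\Bigr\}\Bigr\},
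\end{equation}
both with and without dedicated feedback. In particular this holds for almost every $A$ when $\bar A=A^\T$.
\end{theorem}

\begin{remark}
The assumption $K\ge3$ is needed. For $K=2$, only two links leave the set $\{\mathrm{S1},\mathrm{R2},\mathrm{D2}\}$, and both have exponent $n$. The same holds with the users exchanged. The cut-set bound therefore limits the sum GDoF with overhearing to $4n$, as in \cite{SWT,COD}. This is below \eqref{eq:sum} whenever $\min\{f,m/2\}>2n$.
\end{remark}

Without overhearing, the GDoF per user are at most $\min\{n,\max\{n-m,m\}\}$, by the two-user bounds of \cite{ETW}. When the second hop is not the bottleneck, Theorem~\ref{thm:recip} thus gives a gain of at least $50\%$ at $m=n/2$, and an unbounded gain as $m/n$ grows. The first-hop term of \eqref{eq:sum} is the curve obtained in \cite{MTP} for $m\ne n$ with equal gains and dedicated feedback.

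\section{Sketches of the achievability proof}\label{sec:sketch}

The first example below only motivates Theorem~\ref{thm:inner}. The other two are exact schemes over a finite field, and they are used in the proof of Theorem~\ref{thm:recip}.

\subsection{Overhearing decoded layers on separate bands}

Picture a deterministic channel with five direct levels and four cross levels. Each user sends fresh data on its lowest three levels. Interference then covers the lowest two levels at every relay, so the uppermost fresh symbol arrives clean.

Each relay decodes this symbol and forwards it, and all sources overhear it. They can now compute the interference on the next level at every relay. Since they all know these values, they can act as one multi-antenna transmitter. By zero forcing, they deliver each value on one of the two unused top levels and disturb no other relay.

Each relay then decodes its second symbol, and one more round gives the third. With pipelining the rate is $3=5-4/2$ per user. In the Gaussian channel the number of rounds grows like $\log\INR$. The proof shows that each round loses only $O(\epsilon)$ bits.

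\subsection{Superposed overhearing under weak interference}\label{sec:gadgetw}

Suppose that for each transmission we may choose the coefficient matrix $M$ of the channel, called its \emph{state}. The appendix shows how to obtain this freedom from constant gains. Consider a forward channel with two levels. If the sources send $u_i$ on the upper level and $v_i$ on the lower one, R$i$ receives
\begin{equation}\label{eq:two}
M_{ii}u_i\qquad\text{and}\qquad M_{ii}v_i+\sum_{j\ne i}M_{ij}u_j.
\end{equation}
Let $M$ be invertible, with no zero entry in $M$ or in $M'=M^{-1}$.

\emph{Phase 1:} In state $M$, S$i$ sends fresh symbols $(u_i,v_i)$. Relay R$i$ decodes $u_i$.

\emph{Phase 2:} Each R$i$ forwards $u_i$ while the backward state is $M$. Source S$i$ overhears $\sum_{j\ne i}M_{ij}u_j$ and forms $e_i=(Mu)_i$.

\emph{Phase 3:} In state $M'$, S$i$ sends $(e_i,v_i')$ with $v_i'$ fresh. From the upper level R$i$ obtains $e_i$, and hence $v_i$. The interference on its lower level is
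\[
\sum_{j\ne i}M'_{ij}e_j=u_i-M'_{ii}e_i,
\]
which it knows. So it also obtains $v_i'$.

Each user delivers three symbols in two forward uses, and the relays transmit only data.

\subsection{Superposed overhearing under strong interference}\label{sec:gadgets}

Now consider one level on which only cross links are present, so that the states have zero diagonal. Suppose that three such states $B,\bar B,B'$ and three diagonal matrices $\Sigma,\Theta,\Gamma$ satisfy
\begin{equation}\label{eq:triple}
B'(\bar BB+\Sigma)=\Theta B+\Gamma,\qquad\det\Gamma\ne0.
\end{equation}

\emph{Phase 1:} In state $B$, S$i$ sends a fresh symbol $u_i$, and R$i$ receives $y_i=(Bu)_i$.

\emph{Phase 2:} In backward state $\bar B$, R$i$ sends $y_i$ on a level that carries no data. Source S$i$ overhears $(\bar By)_i$.

\emph{Phase 3:} In state $B'$, S$i$ sends $(\bar By)_i+\Sigma_{ii}u_i$. Relay R$i$ receives $\Theta_{ii}y_i+\Gamma_{ii}u_i$ and decodes $u_i$.

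Each user delivers one symbol in two forward uses. This three-phase pattern comes from \cite{PSD,GKV}, and \cite{GKV} notes that it works for equal cross gains when $K\ge3$. For fixed generic matrices it imposes order $K^2$ equations on order $K$ unknowns. We instead match the three states to one another, and show that for every $K\ge3$ nearly all states can be matched.

\section{Proof of the Outer Bound}\label{sec:outer}

\subsection{Proof of Theorem~\ref{thm:outer}}

The bound $R_i\le F_i$ holds because D$i$ observes only one Gaussian link. For the other bound, split the forward noise vector as
\[
Z[t]=H\Xi[t]+Z'[t],\qquad \Xi[t]\sim\mathcal N(0,\Lambda),\quad Z'[t]\sim\mathcal N(0,\Id-H\Lambda H^\T),
\]
with all these vectors independent. Put $G_j[t]=X_j[t]+\Xi_j[t]$, so that $Y[t]=HG[t]+Z'[t]$. Let $\Omega$ collect all the noises on the overhearing links, and let $\Pi_t=(\Omega,G^{t-1},Z'^{\,t-1})$. Then $\Pi_t$ determines $Y^{t-1}$, and $X_j[t]$ is a function of $(W_j,\Pi_t)$. By Claim~\ref{claim:ind} below, the pairs $(W_j,\Xi_j[t])$, $j=1,\dots,K$, and the vector $Z'[t]$ are independent given $\Pi_t$.

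Define $\xi_{j,t}(\omega)=h(G_j[t]\mid\Pi_t=\omega)-\frac12\log(2\pi e\lambda_j)$. The signal of R$j$ is a function of $Y_j^N$, so Fano's inequality gives
\begin{equation}\label{eq:fresh}
NR_j-o(N)\le I(W_j;Y_j^N)\le I(W_j;\Pi_{N+1})=\sum_tI(W_j;G_j[t]\mid\Pi_t)=\sum_t\mathbb E\,\xi_{j,t}(\Pi_t).
\end{equation}

Fix $i$ and write
\[
Y_i[t]=h_{ii}X_i[t]+\sum_{j\ne i}h_{ij}G_j[t]+\bigl(h_{ii}\Xi_i[t]+Z_i'[t]\bigr).
\]
Given $(W_i,\Pi_t)$, the first term is constant and the others are independent. The law of $G_j[t]$ for $j\ne i$ does not depend on $W_i$. The last term is Gaussian with variance $1-\sum_{j\ne i}\lambda_jh_{ij}^2\ge0$. The entropy power inequality, applied for each value of $(W_i,\Pi_t)$, yields
\[
h(Y_i[t]\mid W_i,\Pi_t)\ge\tfrac12\log(2\pi e)+\mathbb E\,\phi\bigl((\xi_{j,t}(\Pi_t))_{j\ne i}\bigr),\qquad
\phi(x)=\Cg\Bigl(\sum_{j\ne i}\lambda_jh_{ij}^2(2^{2x_j}-1)\Bigr).
\]
The function $\phi$ is a log-sum-exp with nonnegative weights, so it is convex and nondecreasing. By Jensen's inequality and \eqref{eq:fresh},
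\[
h(Y_i^N\mid W_i)\ge\sum_th(Y_i[t]\mid W_i,\Pi_t)\ge\tfrac N2\log(2\pi e)+N\phi\bigl((R_j)_{j\ne i}\bigr)-o(N).
\]
The average power of $Y_i$ is at most $1+(\sum_j|h_{ij}|)^2$, so $h(Y_i^N)\le\frac N2\log(2\pi e)+N\Cg((\sum_j|h_{ij}|)^2)$. Substituting both estimates into $NR_i-o(N)\le h(Y_i^N)-h(Y_i^N\mid W_i)$ proves \eqref{eq:outer}.

\begin{claim}\label{claim:ind}
The messages are independent given $\Pi_t$.
\end{claim}
\begin{IEEEproof}
The messages are independent of $(\Omega,Z'^{\,t-1})$. Their posterior is therefore proportional to
\[
\prod_{j=1}^K\ \prod_{t'<t}\exp\Bigl(-\frac{(G_j[t']-X_j[t'](w_j,\Pi_{t'}))^2}{2\lambda_j}\Bigr).
\]
For fixed $\Pi_t$, the $j$th factor depends only on $w_j$.
\end{IEEEproof}

\subsection{Converse of Theorem~\ref{thm:recip}}

Matrices in $\mathcal G$ will have no zero entry. Let $\mu=\max\{n,m\}$ and take $\lambda_j=1/(K\sum_ih_{ij}^2)$. Then $H\Lambda H^\T$ has trace $1$, so Theorem~\ref{thm:outer} applies. For $i\ne j$, the number $x=\lambda_jh_{ij}^2$ is at most $1$ and has order $P^{m-\mu}$. Since $1+x(2^{2R_j}-1)\ge x2^{2R_j}$, we get
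\[
R_i+R_j\le(2\mu-m)\tfrac12\log P+O(1).
\]
Averaging over all pairs, and using $R_i\le F_i$, gives the upper bound in \eqref{eq:sum}.

\section{Conclusions}\label{sec:concl}

We have identified two classes of $K$-user Gaussian two-hop networks in which overhearing does the work of unlimited dedicated feedback. Under weak interference with sufficiently strong separate-band overhearing, the forwarded data alone gives the whole feedback region, within a gap independent of $K$. With superposed reciprocal overhearing, symmetric exponents and at least three users, no sum GDoF are lost in any regime, for almost all gains.

We do not know whether the term $\epsilon\log\INR$ in the gap is necessary. The GDoF region for superposed overhearing with unequal exponents, or with backward links weaker than the forward ones, is also not determined here.

\section{Appendix - Achievability proof details}

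\subsection{Overhearing decoded layers: Proof of Theorem~\ref{thm:inner}}

We use Wyner--Ziv coding in a form that preserves joint distributions, so that it can be applied repeatedly. The argument is that of \cite{SCP}.

\begin{lemma}\label{lem:wz}
Let $(\mathsf A,V,\mathsf B)$ be jointly Gaussian, with $V-\mathsf A-\mathsf B$ a Markov chain and $I(\mathsf A;V)<\infty$. Let $r>I(\mathsf A;V)-I(V;\mathsf B)$. Using shared randomness, an encoder can map $\mathsf A^N$ to a word $V^N$ and an index of rate $r$ so that the following holds for i.i.d.\ $(\mathsf A,\mathsf B)^N$. The law of $(\mathsf A^N,V^N)$ is within $o(1)$ of the i.i.d.\ law in total variation, and $V^N$ can be recovered from the index and $\mathsf B^N$ with probability $1-o(1)$.
\end{lemma}
\begin{IEEEproof}
Choose $r'\ge0$ with $r+r'>I(\mathsf A;V)$ and either $r'<I(V;\mathsf B)$ or $r'=0$. Draw $2^{Nr}$ bins of $2^{Nr'}$ i.i.d.\ words. Select a word with probability proportional to the likelihood of $\mathsf A^N$, and send its bin number. By the soft-covering lemma \cite{Cuff}, a uniform word from a random codebook of rate above $I(\mathsf A;V)$, passed through $P_{\mathsf A|V}$, has an output law whose expected total variation distance from $P_{\mathsf A}^N$ tends to zero. Our experiment is therefore within $o(1)$ of one in which the word is chosen uniformly and passed through $P_{\mathsf A,\mathsf B|V}$. In that experiment $(\mathsf A,V)^N$ is i.i.d., and each bin is a random channel code of decodable rate.
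\end{IEEEproof}

\subsubsection{Powers and layers}
Fix $(R_i)\in\mathcal O$. Define
\[
L=\lceil\tfrac12\log\INR\rceil,\qquad \tau_\ell=\INR^{-\ell/L}\ \ (0\le\ell\le L),\qquad
\gamma=3+L\Cg(\epsilon),\qquad p_j=\frac{(2^{2(R_j-\gamma)}-1)^+}{h_{jj}^2}.
\]
Note that $\tau_{\ell-1}\le4\tau_\ell$. Call user $j$ \emph{active} if $p_j>0$. We have $p_j\le(2^{2R_j}-1)/(64h_{jj}^2)\le\lambda_j(2^{2R_j}-1)$. Also $\sum_j|h_{ij}|\le\frac32|h_{ii}|$. Hence \eqref{eq:outer} gives $p_j\le9/256$ and, for active $i$,
\begin{equation}\label{eq:budget}
\Cg(h_{ii}^2p_i)+\Cg\Bigl(\sum_{j\ne i}h_{ij}^2p_j\Bigr)+L\Cg(\epsilon)\le\Cg\bigl(\tfrac94h_{ii}^2\bigr)-3.
\end{equation}

Put $\pi_{j,\ell}=\min\{p_j,\tau_\ell\}$ for $\ell\le L$, and $\pi_{j,L+1}=0$. The fresh signal of user $j$ is a sum of independent layers $X_{j,\ell}\sim\mathcal N(0,\pi_{j,\ell-1}-\pi_{j,\ell})$, $1\le\ell\le L+1$. Layers $1,\dots,L$ are \emph{common} and will be learned by all sources. Layer $L+1$ is \emph{private}.

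Each active user also has an independent \emph{resolution} signal $T_i\sim\mathcal N(0,1/8)$, known to all sources. For inactive users $T_i=0$. Write $H=\diag(h_{ii})(\Id+E)$. Source S$j$ sends
\[
X_j=\sum_{\ell=1}^{L+1}X_{j,\ell}+\bigl((\Id+E)^{-1}T\bigr)_j.
\]
The absolute row sums of $E$ are at most $1/2$, so those of $(\Id+E)^{-1}$ are at most $2$. Thus $\Var X_j\le p_j+1/2<1$.

Fix an active user $i$ and drop its index from $p_i$, $\pi_{i,\ell}$ and $X_{i,\ell}$. Let $s=h_{ii}^2$ and $J_\ell=\sum_{j\ne i}h_{ij}X_{j,\ell}$. Relay R$i$ receives $h_{ii}T_i+Y$, where
\[
Y=\sum_{\ell=1}^{L+1}(h_{ii}X_\ell+J_\ell)+Z,\qquad\sigma^2=\Var Y\ge1.
\]
Since $\sum_{j\ne i}h_{ij}^2\le\min\{\epsilon^2s,\INR\}$, we have, for $\ell\le L$,
\begin{equation}\label{eq:J}
\Var J_\ell\le\epsilon^2s(\tau_{\ell-1}-\tau_\ell),\qquad
\sum_{k\ge\ell}\Var J_k\le\epsilon^2s\tau_{\ell-1},\qquad \Var J_{L+1}\le1.
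\end{equation}

\subsubsection{Descriptions of the interference}
Let $\Delta_2,\dots,\Delta_{L+1}$ be centered Gaussian variables, independent of each other and of everything else. Their variances are $\Var\Delta_\ell=\epsilon s(\tau_{\ell-1}-\tau_\ell)$ for $\ell\le L$, and $\Var\Delta_{L+1}=1$. Put $V_0=0$ and
\[
V_\ell=\sum_{k\le\ell}J_k+\sum_{k>\ell}\Delta_k,\qquad1\le\ell\le L.
\]
Bold letters denote tuples of layers, for example $\mathbf V_{<\ell}=(V_1,\dots,V_{\ell-1})$. When $V_\ell$ is conveyed, the sources will know $\mathsf A_\ell=(\mathbf J_{\le\ell},\mathbf V_{<\ell})$, and the relay will know $\mathsf B_\ell=(Y,\mathbf X_{\le\ell},\mathbf V_{<\ell})$. Given $\mathsf A_\ell$, the variable $V_\ell$ is independent of all fresh layers and of $Z$, because its remaining randomness comes from the $\Delta_k$. Define the layer rates and description rates
\[
\rho_\ell=I(X_\ell;Y\mid\mathbf X_{<\ell},\mathbf V_{<\ell}),\qquad \rho=\sum_{\ell=1}^{L+1}\rho_\ell,\qquad
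r_\ell=I(\mathsf A_\ell;V_\ell)-I(V_\ell;\mathsf B_\ell).
\]

\begin{claim}\label{claim:rates}
These rates satisfy
\begin{gather}
\Cg(sp)-\tfrac12\log3-L\Cg(6\epsilon)\le\rho\le\Cg(sp),\qquad\sum_{\ell\le L}\rho_\ell\le\tfrac12\log\INR,\label{eq:rho}\\
\sum_{\ell\le L}r_\ell<\Cg\Bigl(\frac{s}{8\sigma^2}\Bigr).\label{eq:res}
\end{gather}
\end{claim}
\begin{IEEEproof}
The layer $X_\ell$ is independent of $(\mathbf X_{<\ell},\mathbf V,\mathbf J)$, so conditioning on $\mathbf J$ can only increase $\rho_\ell$. Thus $\rho_\ell\le\Cg(s\pi_{\ell-1})-\Cg(s\pi_\ell)$. Summing gives both upper bounds in \eqref{eq:rho}, since $\pi_0=p$ and $\pi_0/\pi_L\le\INR$.

For the lower bound, let the relay form $Y-h_{ii}\sum_{k<\ell}X_k-V_{\ell-1}$. This equals $h_{ii}\sum_{k\ge\ell}X_k$ plus an independent Gaussian noise. For $\ell\le L$, \eqref{eq:J} bounds the variance of that noise by
\[
2+(\epsilon+\epsilon^2)s\tau_{\ell-1}\le3+6\epsilon s\tau_\ell.
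\]
If layer $\ell$ has positive variance then $\pi_\ell=\tau_\ell$, and so
\[
\rho_\ell\ge\frac12\log\frac{3+s\pi_{\ell-1}+6\epsilon s\pi_\ell}{3+s\pi_\ell+6\epsilon s\pi_\ell}
\ge\frac12\log\frac{3+s\pi_{\ell-1}}{3+s\pi_\ell}-\Cg(6\epsilon).
\]
The final bound is trivial for a layer of zero variance. For $\ell=L+1$ the noise is $J_{L+1}-\Delta_{L+1}+Z$, of variance at most $3$, so $\rho_{L+1}\ge\Cg(s\pi_L/3)$. The sum telescopes to $\Cg(sp/3)-L\Cg(6\epsilon)$, which completes \eqref{eq:rho}.

Since $\mathbf X$ is independent of $\mathbf V$, and by the conditional independence noted above,
\[
r_\ell=I(\mathbf J;V_\ell\mid\mathbf V_{<\ell})-I(V_\ell;Y\mid\mathbf X_{\le\ell},\mathbf V_{<\ell}).
\]
Expanding $I(\mathbf X,\mathbf V;Y)$ in the order $X_1,V_1,\dots,X_L,V_L,X_{L+1}$ gives
\begin{equation}\label{eq:identity}
\sum_{\ell\le L}r_\ell=I(\mathbf J;\mathbf V)+\rho-I(\mathbf X,\mathbf V;Y).
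\end{equation}
The tuple $\mathbf V$ is equivalent to $V_L=\sum_{k\le L}J_k+\Delta_{L+1}$ together with the differences $V_\ell-V_{\ell-1}=J_\ell-\Delta_\ell$, $2\le\ell\le L$. These observations of $\mathbf J$ have independent noises. By \eqref{eq:J},
\[
I(\mathbf J;\mathbf V)\le\Cg\Bigl(\sum_{j\ne i}h_{ij}^2p_j\Bigr)+L\Cg(\epsilon).
\]
Moreover $I(\mathbf X,\mathbf V;Y)\ge\frac12\log(\sigma^2/3)$, again because $\Var(J_{L+1}-\Delta_{L+1}+Z)\le3$. Substituting these bounds and $\rho\le\Cg(sp)$ into \eqref{eq:identity}, and using \eqref{eq:budget}, we obtain
\[
\sum_{\ell\le L}r_\ell\le\frac12\log\frac{3(1+9s/4)}{64\sigma^2}<\frac12\log\frac{\sigma^2+s/8}{\sigma^2}.
\]
This is \eqref{eq:res}.
\end{IEEEproof}

\subsubsection{Message rates and the second hop}
Let $R_i'=(R_i-7-3\epsilon\log\INR)^+$. Using $\Cg(x)\le x/(2\ln2)$ and $L\le1+\frac12\log\INR$, we find
\[
\gamma+\tfrac12\log3+L\Cg(6\epsilon)+\tfrac12\le4.3+5.05\,\epsilon L<7+3\epsilon\log\INR.
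\]
So if $R_i'>0$, user $i$ is active and $R_i'<\min\{\rho,F_i\}-\frac12$. By \eqref{eq:rho}, we can split $R_i'$ among the layers so that layer $\ell$ has rate zero or less than $\rho_\ell$, and the common layers have total rate $\kappa\le\frac12\log\INR-\frac12$. If $R_i'=0$, all layers get rate zero.

We need D$i$ to decode all the data that R$i$ forwards, and the other sources to decode the common part. If $\kappa=0$, a point-to-point code suffices. Otherwise R$i$ uses Gaussian superposition coding, with power $\theta=2^{-2\kappa-1}$ for private data and $1-\theta$ for common data. The squared gain $x$ from R$i$ to any of these listeners satisfies $1+x\ge1/\theta$. Therefore
\[
\frac{1+x}{1+\theta x}>\frac{1+x}{1+\theta(1+x)}\ge\frac1{2\theta}=2^{2\kappa},
\]
and every listener can decode the common data. Destination D$i$ then decodes the private data, since
\[
\Cg(\theta g_i^2)>F_i-\kappa-\tfrac12>R_i'-\kappa.
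\]
All inequalities are strict, so the relay can use total power slightly below $1$.

\subsubsection{Schedule and error analysis}
Divide time into blocks of length $N$, with independent Gaussian codebooks in every block. A new packet starts in each block. The packet that starts in block $b$ is handled as follows.

\emph{Block $b$:} The sources send all $L+1$ layers. Each active relay decodes its resolution codeword, treating $Y$ as noise, and subtracts it. It stores $Y^N$ and decodes layer $1$.

\emph{Block $b+2\ell-1$, for $1\le\ell\le L+1$:} Each relay forwards layer $\ell$. If $\ell\le L$, all sources thereby learn layer $\ell$ of all users.

\emph{Block $b+2\ell$, for $1\le\ell\le L$:} For each active $i$, all sources apply Lemma~\ref{lem:wz} to $\mathsf A_\ell^N$ with the same shared randomness. They obtain the same index, of rate slightly above $r_\ell$, and include it in the message carried by $T_i^N$. Relay R$i$ recovers $V_\ell^N$ and decodes layer $\ell+1$.

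In each block a relay forwards one layer of each index $\ell$, taken from different packets, which its second-hop code supports. Each resolution codeword carries one description of each index. It can be decoded by \eqref{eq:res}. Dummy values fill the pipeline in the first and last $2L+1$ blocks. A node whose block would exceed energy $N$ sends zero instead.

Fix the number of blocks. Consider the ideal system in which every decoder output is replaced by its correct value and no block is replaced by zero. The actual system agrees with it until the first decoding error or energy violation. It therefore suffices to show that each of these finitely many events has probability $o(1)$ in the ideal system, averaged over the codebooks.

In the ideal system, the message for each Gaussian codebook is independent of all codebooks of its block. So the transmitted codewords of a block are independent i.i.d.\ Gaussian sequences. This gives the energy constraints, and reliable decoding of the resolution and second-hop codes.

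For one packet and one relay, induction on $\ell$ shows that the joint law of the fresh codewords, $Z^N$ and $\mathbf V_{\le\ell}^N$ is within $o(1)$ of the i.i.d.\ law defined above. Indeed, the encoder at step $\ell$ looks only at $\mathsf A_\ell^N$, and in the target law $V_\ell$ depends on the other variables only through $\mathsf A_\ell$. Thus Lemma~\ref{lem:wz} applies at every step, and $V_\ell^N$ is recovered. The unsent codewords of layer $\ell$ are independent of $(Y,\mathbf X_{<\ell},\mathbf V_{<\ell})^N$. The usual random coding argument then shows that layer $\ell$ is decoded at any rate below $\rho_\ell$.

Finally, fix good codebooks and a good value of the shared randomness. Letting the number of blocks grow removes the pipeline loss and proves Theorem~\ref{thm:inner}.

\subsection{From constant gains to selectable states}

The next lemma packages the alignment ideas of \cite{MGMK,NW,SA} in the form we need. It rests on the following theorem of Kleinbock and Margulis \cite{KM}. Suppose $1,\varphi_1,\dots,\varphi_r$ are linearly independent real polynomials on $\mathbb R^d$. Then for almost every $x$ and every $\eta>0$, only finitely many nonzero integer vectors $z$ satisfy $|z_0+\sum_kz_k\varphi_k(x)|<\|z\|_\infty^{-r(1+\eta)}$.

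For a prime $p$, put $D=p^{K^2}$. Apply the theorem, with $\eta=1/(D-1)$, to the $D$ monomials of degree at most $p-1$ in each entry of $A$. For almost every $A$ there is then a constant $c_p>0$ such that
\begin{equation}\label{eq:dio}
|z(A)|\ge c_pQ^{-D}
\end{equation}
for all $Q\ge1$ and all nonzero integer combinations $z$ of these monomials with coefficients in $[-Q,Q]$. Let $\mathcal G$ be the set of $A$ such that both $A$ and $A^\T$ have this property for every prime $p$. It has full measure, and its matrices have no zero entry.

\begin{lemma}\label{lem:emul}
Let $A\in\mathcal G$, let $p$ be prime and let $\delta>0$. Let $q\ge1$ and $0\le k\le q$ be integers with $k\delta=|n-m|$ and $q\delta\le\max\{n,m\}$. Put $(k_d,k_c)=(0,k)$ if $n\ge m$, and $(k_d,k_c)=(k,0)$ otherwise. One use of the forward channel \eqref{eq:sym} emulates $\nu$ uses of the $\F_p$-channel
\begin{equation}\label{eq:ff}
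y_{i,\ell}=M_{ii}x_{i,\ell-k_d}+\sum_{j\ne i}M_{ij}x_{j,\ell-k_c},\qquad1\le\ell\le q,
\end{equation}
for \emph{each} state $M\in(\F_p\setminus\{0\})^{K\times K}$. Here inputs on levels outside $1,\dots,q$ are zero, and
\[
\nu=\Bigl\lfloor\frac{\delta\log P}{2(D+2)\log(Kp)}\Bigr\rfloor.
\]
A listener who receives $bP^{f/2}X_j$ in unit Gaussian noise, with $b\ne0$, recovers the inputs $x_{j,\ell}$ with $\ell\le\min\{q,f/\delta\}$. The error probability tends to zero as $P\to\infty$, uniformly in the inputs.
\end{lemma}
\begin{IEEEproof}
Fix a transmitter $j$, a level $\ell$ and one of the $\nu$ uses. The inputs for all states form a function on $(\F_p\setminus\{0\})^{K\times K}$. Interpolate it by a polynomial of degree at most $p-2$ in each variable, with coefficients represented in $\{0,\dots,p-1\}$. Combine the $\nu$ polynomials coefficientwise as digits in base $Kp$. This gives an integer polynomial $w_{j,\ell}$ with coefficients in $[0,Q)$, where $Q=(Kp)^\nu$. Note that $Q^{D+2}\le P^{\delta/2}$. Transmit
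\[
X_j=\frac\beta Q\sum_{\ell=1}^qP^{-(\ell-1)\delta/2}\,w_{j,\ell}(A),
\]
where $\beta>0$ does not depend on $P$ and ensures $|X_j|\le1$. With $\mu=\max\{n,m\}$, receiver $i$ observes
\[
\frac{\beta P^{\mu/2}}Q\sum_{\ell=1}^{q+k}P^{-(\ell-1)\delta/2}z_{i,\ell}(A)+Z_i,\qquad
z_{i,\ell}(A)=a_{ii}w_{i,\ell-k_d}(A)+\sum_{j\ne i}a_{ij}w_{j,\ell-k_c}(A).
\]
The polynomial $z_{i,\ell}$ has degree at most $p-1$ in each variable. Each of its base-$Kp$ digits is a sum of at most $K$ transmitted digits, so no carries occur and its coefficients lie in $[0,Q)$.

Decode the levels in order. Suppose the levels before $\ell\le q$ have been subtracted. Since $\mu-(\ell-1)\delta\ge\delta$, rescaling gives $z_{i,\ell}(A)$ with an error of
\[
O(QP^{-\delta/2})(1+|Z_i|)=O(Q^{-D-1})(1+|Z_i|).
\]
By \eqref{eq:dio}, distinct candidate polynomials have values at least $c_pQ^{-D}$ apart. As $Q\to\infty$, the polynomial $z_{i,\ell}$ is recovered with probability $1-o(1)$. Separating its digits, reducing modulo $p$ and evaluating at $M$ gives \eqref{eq:ff}. The single listener decodes the $w_{j,\ell}$ in the same way, with $f$ in place of $\mu$.
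\end{IEEEproof}

One level carries $\nu(p-1)^{K^2}\log p$ bits per channel use. Its GDoF are therefore $\eta_p\delta$, where
\begin{equation}\label{eq:eta}
\eta_p=\frac{(p-1)^{K^2}}{p^{K^2}+2}\cdot\frac{\log p}{\log(Kp)}\longrightarrow1\qquad(p\to\infty).
\end{equation}
The lemma applies equally to the relay transmissions, with $\bar A$ in place of $A$. The sources are then the receivers, and D$j$ is the single listener.

\subsection{Matching the states}

Lemma~\ref{lem:emul} supplies all states equally often. To avoid waste, the schemes of Section~\ref{sec:sketch} must consume them almost equally often. A \emph{frame} consists of $p^{K^2+K}$ channel uses. Constants in $O(1/p)$ depend only on $K$.

\begin{lemma}\label{lem:match}
Let $K\ge3$. Give each of the three phases of the scheme in Section~\ref{sec:gadgetw} the states of one frame. Then a fraction $1-O(1/p)$ of them can be grouped into disjoint runs of the scheme. The same holds for the scheme in Section~\ref{sec:gadgets}, where only the off-diagonal part of a state is used.
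\end{lemma}
\begin{IEEEproof}
A nonzero polynomial of degree $d$ over $\F_p$ vanishes on at most a fraction $d/p$ of all points. Apply this to the entries, cofactors and determinant of $M$. It follows that a fraction $1-O(1/p)$ of the states are invertible and have no zero entry in the inverse. Inversion permutes these states, so the triples $(M,M,M^{-1})$ give the first grouping.

For the second, consider tuples $(B,\bar B,\Sigma,\Theta)$ in which $B,\bar B$ have zero diagonal and $\Sigma,\Theta$ are diagonal. There are $p^{2K^2}$ of them. Define
\[
\Psi=\bar BB+\Sigma,\qquad
\Gamma_{ii}=-\Theta_{ii}\frac{(B\Psi^{-1})_{ii}}{(\Psi^{-1})_{ii}},\qquad
B'=(\Theta B+\Gamma)\Psi^{-1},
\]
with $\Gamma$ diagonal. Call the tuple \emph{good} if
\begin{itemize}
\item $B$, $\Psi$ and $B'$ are invertible;
\item the diagonal entries of $B^{-1}$, $\Psi^{-1}$ and $\Gamma$ are nonzero;
\item the off-diagonal entries of $B$, $\bar B$ and $B'$ are nonzero.
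\end{itemize}
For a good tuple, $B'$ has zero diagonal by the choice of $\Gamma$, and \eqref{eq:triple} holds.

A good tuple exists over $\mathbb Q$. Let $B=\bar B$ have all off-diagonal entries equal to $1$, and take $\Theta=\Id$ and $\Sigma=\lambda\Id$. Then $B$ is invertible and $(B^{-1})_{ii}=-(K-2)/(K-1)$. As $\lambda\to\infty$,
\[
\lambda\Psi^{-1}=\Id-\frac{B^2}\lambda+O(\lambda^{-2}),\qquad
\lambda\Gamma_{ii}\to(B^3)_{ii}=(K-1)(K-2),\qquad\lambda B'\to B.
\]
Since $K\ge3$, all the conditions hold for large $\lambda$.

Clear the denominators in the conditions and multiply the resulting polynomials, including those denominators. This gives a nonzero integer polynomial, independent of $p$, whose nonvanishing implies that the tuple is good. It remains nonzero modulo every large prime. So $(1-O(1/p))p^{2K^2}$ tuples over $\F_p$ are good.

The map from good tuples to $(B,B',\Theta,\Gamma)$ is injective. Indeed $\Psi=B'^{-1}(\Theta B+\Gamma)$. The matrix $\bar B=(\Psi-\Sigma)B^{-1}$ has zero diagonal, so $\Sigma_{ii}=(\Psi B^{-1})_{ii}/(B^{-1})_{ii}$. This determines $\Sigma$ and then $\bar B$. Hence each value of $B'$ occurs in at most $p^{K^2+K}$ good tuples. The same bound holds trivially for $B$ and for $\bar B$.

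A frame contains each off-diagonal pattern $\nu(p-1)^Kp^{K^2+K}$ times. We can therefore run every good tuple $\nu(p-1)^K$ times. The fraction of states used is at least the fraction of tuples that are good.
\end{IEEEproof}

\subsection{Superposed overhearing: Achievability in Theorem~\ref{thm:recip}}

Suppose first that $m\ne n$. Let $k$ be a large even integer, let $\delta=|n-m|/k$, and let $q\ge k$ be the largest even integer with $q\delta\le\max\{n,m\}$. We describe a scheme for the emulated channels \eqref{eq:ff}. Level $1$ is the top level.

The levels split into $k$ non-interacting \emph{chains}, one for each residue modulo $k$. Number the positions of a chain from the top as $1,\dots,w$. Since $q$ and $k$ are even, each length $w$ occurs an even number of times.

Some chains will contain a copy of one of the small channels of Section~\ref{sec:sketch}. Let $c$ be their number, which is even. Half of these copies are used for Phase~1 and half for Phase~3. Phase~2 uses $c/2$ levels of the relay signals. The three phases of a run take place in consecutive frames, with states assigned by Lemma~\ref{lem:match}. All decoded symbols are forwarded in the next frame, according to a fixed schedule. Each source therefore knows every data symbol sent by its own relay. The rates below are in levels per user and omit a factor $1-O(1/p)$.

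\subsubsection{Weak interference, $m<n$}
A position receives the direct symbol from the same position and the cross symbols from the preceding one.

If $w$ is odd, send fresh symbols on the odd positions and zero elsewhere. They arrive without interference, giving rate $(w+1)/2$. If $w$ is even, do the same on the first $w-2$ positions. The last two positions then form the channel \eqref{eq:two}, on which Section~\ref{sec:gadgetw} gives rate $3/2$. The rate of the chain is again $(w+1)/2$. The total over all chains is $(q+k)/2\le q$.

Each relay forwards its data on its top $(q+k)/2$ levels, with the Phase~2 symbols on the top $c/2$. A chain of even length has at least two positions, so $c\le q-k$. The Phase~2 symbols therefore reach the other sources on levels $k+1,\dots,k+c/2\le q$. Each source subtracts the known data of its own relay and obtains the required sum.

\subsubsection{Strong interference, $m>n$}
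A position now receives the cross symbols from the same position and the direct symbol from the preceding one.

Send fresh symbols on the odd positions smaller than $w$, and zero on the even positions. Each fresh symbol arrives without interference on the next position. If $w$ is odd, the last position is left over and has only cross links. On it, Section~\ref{sec:gadgets} gives rate $1/2$. Every chain thus has rate $w/2$, and the total is $q/2$.

Each relay sends its data on its top $q/2$ levels, the Phase~2 symbols on its bottom $c/2$ levels, and zero in between. These levels do not overlap, since $c\le k\le q$. On a level $\ell>q-c/2$, a source also receives level $\ell-k\le q-c/2$ of its own relay. That level holds data or zero, so the source can subtract it and obtain $(\bar By)_i$.

\subsubsection{Equal exponents, $m=n$}
Take $k=0$, a large even $q$, $\delta=n/q$ and $p$ odd. As in \cite{NGJV}, send the same symbols in state $M$ and in the state obtained by negating the diagonal of $M$. The difference of the two outputs is $2M_{ii}x_{i,\ell}$. This gives rate $q/2$ without overhearing. The relays forward on their top $q/2$ levels.

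\subsubsection{End-to-end rate}
In each case the data occupy the top $r$ levels of the relay signal, where $r\delta\to\max\{n-m/2,m/2\}$ as $\delta\to0$. The destination recovers the top $\min\{r,\lfloor f/\delta\rfloor\}$ of them. Symbols scheduled on the remaining data levels are declared dummies. They are processed as before but are not counted in the rate.

Run the scheme for a fixed number of frames. Its number of channel uses does not depend on $P$. By Lemma~\ref{lem:emul}, all destinations recover their data with probability $1-o(1)$ as $P\to\infty$. Independent repetitions of the whole scheme form a memoryless end-to-end channel. On it, independent uniform random codes achieve, for all users at once, the mutual information between each user's data and its estimate. By Fano's inequality this is a fraction $1-o(1)$ of the data rate.

Let $P$, then the number of frames, and then $p$ tend to infinity, and finally let $\delta\to0$. By \eqref{eq:eta}, each user attains $\min\{f,\max\{n-m/2,m/2\}\}$ GDoF. With the converse in Section~\ref{sec:outer}, this proves Theorem~\ref{thm:recip}.

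\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, 1956.
\bibitem{ST} C.~Suh and D.~Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{VSA} A.~Vahid, C.~Suh, and A.~S. Avestimehr, ``Interference channels with rate-limited feedback,'' arXiv:1103.5426.
\bibitem{SWT} C.~Suh, I.-H. Wang, and D.~Tse, ``Two-way interference channels,'' arXiv:1202.5014.
\bibitem{SCT} C.~Suh, J.~Cho, and D.~Tse, ``Two-way interference channel capacity: How to have the cake and eat it too,'' arXiv:1709.00675.
\bibitem{COD} J.~Chen, A.~\"Ozg\"ur, and S.~Diggavi, ``Feedback through overhearing,'' arXiv:1407.7590.
\bibitem{ADT} A.~S. Avestimehr, S.~Diggavi, and D.~Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
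\bibitem{MTP} S.~Mohajer, R.~Tandon, and H.~V. Poor, ``On the feedback capacity of the fully connected $K$-user interference channel,'' arXiv:1110.6487.
\bibitem{TMP} R.~Tandon, S.~Mohajer, and H.~V. Poor, ``On the symmetric feedback capacity of the $K$-user cyclic Z-interference channel,'' arXiv:1109.1507.
\bibitem{AAW} M.~Ashraphijuo, V.~Aggarwal, and X.~Wang, ``On the symmetric $K$-user interference channels with limited feedback,'' arXiv:1403.0957.
\bibitem{PSD} D.~Papailiopoulos, C.~Suh, and A.~G. Dimakis, ``Feedback in the $K$-user interference channel,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{NCNC} V.~Ntranos, V.~R. Cadambe, B.~Nazer, and G.~Caire, ``Feedback interference alignment: Exact alignment for three users in two time slots,'' arXiv:1210.0293.
\bibitem{GKV} Q.~Geng, S.~Kannan, and P.~Viswanath, ``Interactive interference alignment,'' arXiv:1211.0985.
\bibitem{GNAJ} C.~Geng, N.~Naderializadeh, A.~S. Avestimehr, and S.~A. Jafar, ``On the optimality of treating interference as noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
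\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
\bibitem{TU} R.~Tandon and S.~Ulukus, ``Dependence balance based outer bounds for Gaussian networks with cooperation and feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{SCP} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment,'' arXiv:1001.3403.
\bibitem{NW} U.~Niesen and P.~Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
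\bibitem{Chen} J.~Chen, ``Multi-layer interference alignment and GDoF of the $K$-user asymmetric interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{SA} I.~Shomorony and A.~S. Avestimehr, ``Degrees of freedom of two-hop wireless networks: `Everyone gets the entire cake','' arXiv:1210.2143.
\bibitem{NGJV} B.~Nazer, M.~Gastpar, S.~A. Jafar, and S.~Vishwanath, ``Ergodic interference alignment,'' arXiv:0901.4379.
\bibitem{JCJ} S.-W. Jeon, S.-Y. Chung, and S.~A. Jafar, ``Degrees of freedom region of a class of multisource Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{SGG} C.~Suh, N.~Goela, and M.~Gastpar, ``Computation in multicast networks: Function alignment and converse theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{EO} R.~Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
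\bibitem{ETW} R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, 1998.
\end{thebibliography}
\end{document}
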